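# A maximum principle with transversality at infinity for long-run average control of delay-differential inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize a long-run average cost over a nonconvex delay-differential inclusion with a set-valued initial condition. The inclusion is autonomous and parametrized by a compact control set, and the data have Hölder continuous state derivatives. We prove that every bounded optimal trajectory that eventually keeps away from the boundary of the state constraint has an ergodic limit regime satisfying the Pontryagin maximum principle almost surely, with an adjoint arc of subexponential growth at $+\infty$. If this regime passes through the interior of the set of initial functions, the adjoint arc can be taken subexponential at $-\infty$ too. In that case either the regime is abnormal, or periodic processes with piecewise constant controls approach the optimal value. No controllability, stability, convexity, or relaxation stability is assumed.

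**Keywords:** delay-differential inclusions, long-run average cost, maximum principle, transversality conditions, Lyapunov exponents, periodic optimization.

## 1. Introduction

Let $U$ be a compact metric space, $\Delta>0$, and $F(x,y):=f(x,y,U)$. We study the *long-run average problem* (P):

$$\text{minimize } J[x,u]:=\limsup_{T\to\infty}\frac1T\int_0^T\ell(x(t),x(t-\Delta),u(t))\,dt \tag{1}$$

subject to

$$\dot x(t)=f(x(t),x(t-\Delta),u(t))\in F(x(t),x(t-\Delta))\quad\text{a.e. }t\ge0, \tag{2}$$

$$x(t)\in C(t),\quad t\in[-\Delta,0], \tag{3}$$

$$x(t)\in D\subset\mathbb R^n,\quad t\ge0. \tag{4}$$

Controls are measurable with values in $U$. Trajectories are bounded and measurable on $[-\Delta,0)$ and locally absolutely continuous on $[0,\infty)$. The choices $D=\mathbb R^n$, single-valued $C(t)$, and data independent of $y$ are all allowed.

Mordukhovich and Wang (2003) studied such inclusions on a finite horizon and stressed that a multivalued condition (3) makes the initial function a decision variable. Under relaxation stability and a convexity hypothesis, they obtained Euler–Lagrange and Hamiltonian conditions, including a tail condition that expresses the optimality of the initial function. See also Clarke and Watkins (1986) and Boccia and Vinter (2017). We ask what becomes of the transversality and tail conditions when the horizon is infinite.

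Even without delays, the obvious transversality conditions at infinity can fail (Halkin, 1974). Valid ones are known under additional structure, such as a dominating discount (Aseev and Kryazhimskii, 2004), dissipative dynamics (Orrieri, Tessitore and Veverka, 2019), a Tonelli Lagrangian (Mather, 1991), or periodicity (Colonius, 1988). Delays add another obstacle. Truncating the horizon and fixing the terminal state imposes an infinite-dimensional equality constraint, for which nontrivial multipliers need not exist.

A related question is whether periodic processes approach the optimal value. Positive answers rely on controllability or stability (Colonius and Kliemann, 1989; Gaitsgory and Rossomakhine, 2006) or on planar topology (Artstein and Bright, 2010).

Since (1) ignores every bounded time interval, necessary conditions must concern the limit behavior of an optimal solution. We describe this behavior by ergodic measures on relaxed processes defined for all $t\in\mathbb R$, which we call *turnpike measures*. Every bounded optimal solution has at least one. Suppose that $f$ and $\ell$ have Hölder continuous state derivatives and that the limit points of the optimal trajectory lie in $\operatorname{int}D$. We prove the following for each turnpike measure.

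1. Almost every process satisfies the maximum principle with a nontrivial multiplier $(\lambda,p)$ such that $p$ grows subexponentially as $t\to+\infty$. This holds for arbitrary initial sets (Theorem 6.1).
2. If the measure passes through the interior of the set of initial functions, the multiplier can be chosen subexponential as $t\to-\infty$ as well. This is the counterpart of the tail condition, and it can fail for single-valued initial data (Theorem 6.1 and Example 6.1).
3. In the situation of item 2, either almost every process has such a two-sided multiplier with $\lambda=0$, or periodic processes with piecewise constant controls approach the optimal value (Theorem 5.1 and Corollary 6.2).

We know of no earlier results of this generality, even without delays. Item 3 is a long-run analogue of the principle that an infimum gap forces abnormality (Warga, 1972; Palladino and Vinter, 2014). In contrast to Mordukhovich and Wang (2003), we require a smooth parametrization of $F$. Active state constraints are not treated.

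The method rests on the multiplicative ergodic theorem, which leaves only finitely many non-decaying directions. The use of Hölder continuity to absorb subexponential constants comes from Pesin (1976). Theorem 5.1 is modeled on the closing lemma of Katok (1980); see Lian and Young (2011) for Hilbert spaces. Solving adjoint equations along Lyapunov directions also appears in the sensitivity analysis of Wang (2013). The new step is to admit arbitrary neutral and unstable directions: either they carry an abnormal multiplier, or the control and the initial function can cancel errors in them at subexponential expense.

Section 2 represents processes in discrete time. Section 3 supplies the ergodic tools, and Section 4 treats the linearized system. Section 5 constructs ordinary and periodic approximations. Section 6 contains the optimality conditions and three examples. We write $\mathbb B$ for the closed unit ball of $\mathbb R^n$ and rescale time so that $\Delta=1$.

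## 2. Limit processes and their discrete representation

The following hypotheses are in force throughout.

**(H1)** The functions $f$, $\ell$ and their partial derivatives in $(x,y)$ are continuous on $\mathbb R^n\times\mathbb R^n\times U$.

**(H2)** For some $\alpha\in(0,1]$, these derivatives are $\alpha$-Hölder in $(x,y)$ on bounded sets, uniformly in $u$.

A *relaxed control* is a measurable family $\nu_t$ of probability measures on $U$, and $f(x,y,\nu_t)$ denotes the corresponding integral. A *complete process* is a pair $\omega=(x,\nu)$ defined on $\mathbb R$ with $\dot x(t)=f(x(t),x(t-1),\nu_t)$ a.e. The symbol $[t]$ indicates evaluation at $(x(t),x(t-1),\nu_t)$.

We use locally uniform convergence for trajectories, and weak* convergence of $dt\otimes\nu_t$ on bounded intervals for controls. The set $K_R$ of complete processes with $|x|\le R$ is then compact and metrizable, and the unit time shift $\sigma$ is a homeomorphism of it. By an *ergodic measure* we mean an ergodic $\sigma$-invariant Borel probability on some $K_R$. The cost of an invariant probability is

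$$\widehat J(\mu):=\int\!\!\int_0^1\ell[t]\,dt\,d\mu .$$

Let $(x,u)$ be a bounded solution of (2), with its restriction to $[0,\infty)$ extended by constants to negative times. Its *limit set* consists of the limit points of $\sigma^k(x,u)$ as $k\to\infty$, and is a compact invariant subset of some $K_R$. Its *limit measures* are the weak limit points of $N^{-1}\sum_{k=0}^{N-1}\delta_{\sigma^k(x,u)}$. They exist, are invariant, are carried by the limit set, and have cost at most $J[x,u]$.

**Definition 2.1** A *turnpike measure* of a bounded optimal solution to (P) is an ergodic measure $\mu$ carried by its limit set and satisfying $\widehat J(\mu)\le\inf(P)$.

An ergodic measure *returns to the initial set* if its support contains a process $(x,\nu)$ such that, for some $\tau\in\mathbb R$ and $\eta>0$,

$$x(\tau+s)+\eta\mathbb B\subset C(s)\quad\text{for all }s\in[-1,0]. \tag{5}$$

Every ergodic limit measure of an optimal solution is a turnpike measure. By ergodic decomposition, every limit measure of such a solution has components that are turnpike measures. If $\mu$ returns to the initial set, the ergodic theorem shows that almost every process satisfies (5), with $\eta/2$, for some $\tau>0$.

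Fix $R$. All trajectories constructed below lie in $(R+1)\mathbb B$, so we may cut off $f$ and $\ell$ and assume that they vanish for large $(x,y)$. Let $X:=C([-1,0];\mathbb R^n)$, and let $\mathcal U$ be the compact space of relaxed controls on $[0,1]$. For an initial function $\varphi\in X$ and $\nu\in\mathcal U$, put

$$\Phi(\varphi,\nu):=x(1+\cdot)\in X,\qquad L(\varphi,\nu):=\int_0^1\ell[t]\,dt .$$

Both maps are continuous.

Control variations belong to the convex cone $\mathcal W:=\{s\nu'\mid s\ge0,\ \nu'\in\mathcal U\}$ of measures on $[0,1]\times U$, with the weak* topology. For $m=s\nu'$ write $|m|:=s$. When $s\le1$, put $\nu\oplus m:=(1-s)\nu+m\in\mathcal U$.

For $\zeta=(v,m)\in X\times\mathcal W$ put $|\zeta|:=\|v\|+|m|$. Solve

$$\dot\xi(t)=f_x[t]\xi(t)+f_y[t]\xi(t-1)+g(t) \tag{6}$$

with initial function $v$ and $g(t)=s\big(f(x(t),x(t-1),\nu'_t)-f[t]\big)$. Define $Av+Bm:=\xi(1+\cdot)$ and

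$$av+bm:=\int_0^1\Big\{\ell_x[t]\xi(t)+\ell_y[t]\xi(t-1)+s\big(\ell(x(t),x(t-1),\nu'_t)-\ell[t]\big)\Big\}dt .$$

These expressions are jointly continuous in $(\varphi,\nu,\zeta)$. The maps $A,a$ are linear, while $B,b$ are additive and positively homogeneous.

Taylor's formula and Gronwall's inequality give a constant $M\ge2$, independent of $(\varphi,\nu)$, with the following properties. The values of $\Phi$ are $M$-Lipschitz functions. The function $Av+Bm$ is $M|\zeta|$-Lipschitz, and $\|Av+Bm\|+|av+bm|\le M|\zeta|$. In particular, $A$ is compact. For $|\zeta|\le1$,

$$\begin{aligned}&\|\Phi(\varphi+v,\nu\oplus m)-\Phi(\varphi,\nu)-Av-Bm\|\\&\quad+|L(\varphi+v,\nu\oplus m)-L(\varphi,\nu)-av-bm|\le M|\zeta|^{1+\alpha}.\end{aligned} \tag{7}$$

For $\omega=(x,\nu)\in K_R$, let $\varphi_k:=x(k+\cdot)\in X$, and let $\nu^k\in\mathcal U$ be the control on $[k,k+1]$. Then $\varphi_{k+1}=\Phi(\varphi_k,\nu^k)$. We denote the above objects at $(\varphi_k,\nu^k)$ by $A_k,B_k,a_k,b_k,L_k$.

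The next lemma turns solutions of the linearized system into ordinary trajectories.

**Lemma 2.1** *Let $\omega\in K_R$, let $I$ be $\{0,\dots,N-1\}$ or $\{0,1,\dots\}$, and let $r_k>0$ for $k\in I$. Let $\mathcal E$ be the set of sequences $e=(e_{k+1})_{k\in I}$ of $3M$-Lipschitz elements of $X$ with $\|e_{k+1}\|\le r_k$, in the product topology. Let $Q\subset X$ be nonempty, compact, and convex. Suppose that*

$$\zeta_k=(v_k,m_k):Q\times\mathcal E\to X\times\mathcal W\quad(k\in I),\qquad G:Q\times\mathcal E\to Q$$

*are continuous, with $|\zeta_k|\le1$ and $2M|\zeta_k|^{1+\alpha}\le r_k$. Then there are $(w,e)$ with $G(w,e)=w$ and piecewise constant controls $u_k$ such that, for $k\in I$,*

$$\begin{gathered}\Phi(\varphi_k+v_k,u_k)=\varphi_{k+1}+A_kv_k+B_km_k+e_{k+1},\\ |L(\varphi_k+v_k,u_k)-L_k-a_kv_k-b_km_k|\le r_k .\end{gathered} \tag{8}$$

*Proof.* We use the classical chattering construction (see Warga, 1972). For $j\ge1$, take a finite continuous partition of unity $(\theta_i)$ on $U$ subordinate to balls of radius $1/j$ with centers $u^i$. Divide $[0,1]$ into $j$ equal intervals. On each such interval $I'$, apply the values $u^i$ successively for the durations $\int_{I'}\int\theta_i\,d\nu_t\,dt$. This defines continuous maps $\kappa_j:\mathcal U\to\mathcal U$ whose values are piecewise constant ordinary controls, and $\kappa_j$ converges uniformly to the identity.

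The range of $\varphi_k+v_k$ is compact. Choose $j_k$ so that, on the product of this range with $\mathcal U$, replacing $\nu$ by $\kappa_{j_k}\nu$ changes $\Phi$ and $L$ by at most $r_k/2$. Put $u_k:=\kappa_{j_k}(\nu^k\oplus m_k)$ and

$$e'_{k+1}:=\Phi(\varphi_k+v_k,u_k)-\varphi_{k+1}-A_kv_k-B_km_k .$$

This function is $3M$-Lipschitz, and its norm is at most $r_k$ by (7). Hence $(w,e)\mapsto(G(w,e),e')$ is a continuous self-map of the compact convex set $Q\times\mathcal E$. A Schauder–Tychonoff fixed point satisfies (8). ■

When no parameter $w$ is needed, we take $Q$ to be a point.

## 3. Tools of multiplicative ergodic theory

Fix an ergodic measure $\mu$ on $K_R$. Statements that hold almost everywhere are understood on an invariant set of full measure.

A measurable function $c\ge1$ is *tempered* if $k^{-1}\log c(\sigma^k\omega)\to0$ a.e. as $k\to\pm\infty$. We write $c_k:=c(\sigma^k\omega)$. Products and finite maxima of tempered functions are tempered. The following facts are standard.

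**Lemma 3.1** *(i) A finite measurable $c\ge1$ is tempered if either $(c\circ\sigma)/c$ or $c/(c\circ\sigma)$ is essentially bounded.*

*(ii) For each $\varepsilon>0$, every tempered function has a tempered majorant $c'$ with $c'\circ\sigma^{\pm1}\le e^\varepsilon c'$.*

*Proof.* In (i), the function $\log c\circ\sigma-\log c$ is bounded on one side. Its Birkhoff averages $k^{-1}(\log c_k-\log c_0)$ therefore converge a.e. in the extended real line. They converge to zero in measure, so the limit is zero. The same argument applies to $\sigma^{-1}$. For (ii), take $c':=\sup_je^{-\varepsilon|j|}c_j$ and use (i). ■

Put $A_{k,j}:=A_{k-1}\cdots A_j$ for $k\ge j$. The operators $A_0(\omega)$ are compact, uniformly bounded, and strongly continuous in $\omega$, and $X$ is separable. Theorems 2.8 and 2.10 of González-Tokman and Quas (2014) therefore give the following.

There is a finite or infinite decreasing list of real *Lyapunov exponents* of $\mu$, with no finite accumulation point. Each exponent has a measurable finite-dimensional subspace, mapped bijectively by $A_0$ onto the corresponding subspace at $\sigma\omega$. For its nonzero vectors, $k^{-1}\log\|A_{k,0}v\|$ tends to that exponent. The sum of any finite initial collection of these subspaces has a closed, measurable, forward invariant complement. On this complement the upper growth rates are at most the next exponent, or $-\infty$ if there is none. The associated projections have tempered norms. If $k^{-1}\log\|A_{k,0}\|\to-\infty$, the list is empty.

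Grouping the positive, zero, and negative exponents gives a splitting

$$X=E^u_k\oplus E^c_k\oplus E^s_k$$

at $\sigma^k\omega$, with projections $\Pi^u_k,\Pi^c_k,\Pi^s_k$. The first two spaces are finite-dimensional. On them we define $A_{k,j}$ for $k<j$ by inversion. Fix $\beta>0$ such that $[-2\beta,2\beta]$ contains no nonzero exponent.

**Proposition 3.1** *For each $\varepsilon>0$ there is a tempered function $c$ such that, almost everywhere,*

$$\begin{aligned}\|A_{k,j}\Pi^s_j\|&\le c_je^{-\beta(k-j)}&&(k\ge j),\\ \|A_{k,j}\Pi^u_j\|&\le c_je^{-\beta(j-k)}&&(k\le j),\\ \|A_{k,j}\Pi^c_j\|&\le c_je^{\varepsilon|k-j|}&&(k,j\in\mathbb Z).\end{aligned} \tag{9}$$

*Proof.* We disregard trivial subspaces. For $(E,\gamma)=(E^s,\beta)$ or $(E^c,-\varepsilon)$, put

$$h:=\sup_{k\ge0}e^{\gamma k}\|A_{k,0}|_{E_0}\| .$$

This is finite by the uniform boundedness principle. It is tempered because $h\le\max\{1,Me^\gamma\}\,h\circ\sigma$.

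For $(E,\gamma)=(E^u,2\beta)$ or $(E^c,-\varepsilon/2)$, put instead

$$h:=\sup_{k\ge0}e^{\gamma k}\|(A_{k,0}|_{E_0})^{-1}\| .$$

By the finite-dimensional theorem of Oseledets (1968), the least singular value on $E$ grows at the rate of the least exponent on $E$. Hence $h$ is finite. It is tempered because $h\circ\sigma\le Me^{-\gamma}h$. Let $h'$ be its majorant from Lemma 3.1(ii) with rate $\varepsilon':=\min\{\beta,\varepsilon/2\}$. For $k\le j$,

$$\|A_{k,j}|_{E_j}\|\le h_ke^{-\gamma(j-k)}\le h'_je^{(\varepsilon'-\gamma)(j-k)} .$$

Multiplying these four bounds by the norms of the projections proves (9). ■

## 4. Multipliers and the linearized difference system

Put $H(x,y,u,p,\lambda):=\langle p,f(x,y,u)\rangle-\lambda\ell(x,y,u)$. In $H[t]$ and its derivatives, the adjoint argument is $p(t)$.

**Definition 4.1** A *forward multiplier* of a complete process is a pair $(\lambda,p)\ne0$, with $\lambda\ge0$ and $p:\mathbb R\to\mathbb R^n$ locally absolutely continuous, such that

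$$-\dot p(t)=H_x[t]+H_y[t+1]\quad\text{a.e.}, \tag{10}$$

$$H[t]=\max_{u\in U}H(x(t),x(t-1),u,p(t),\lambda)\quad\text{a.e.}, \tag{11}$$

$$\lim_{t\to+\infty}e^{-\varepsilon t}p(t)=0\quad\text{for every }\varepsilon>0 . \tag{12}$$

It is a *two-sided multiplier* if also

$$\lim_{t\to-\infty}e^{-\varepsilon|t|}p(t)=0\quad\text{for every }\varepsilon>0 . \tag{13}$$

A process is *normal* if it has no two-sided multiplier with $\lambda=0$. It is *strongly normal* if it has no forward multiplier with $\lambda=0$.

In integrated form, (10) and (11) define a closed set of triples $(\omega,\lambda,p)$, and the other requirements are Borel. Thus the processes admitting a multiplier of any of these kinds form an analytic, shift-invariant set. Such a set has $\mu$-measure zero or one. We call $\mu$ normal, or strongly normal, if almost every process is so.

The discrete counterparts of (10) and (11), for $\psi_k\in X^*$, are

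$$\psi_k=A_k^*\psi_{k+1}-\lambda a_k, \tag{14}$$

$$\langle\psi_{k+1},B_km\rangle-\lambda b_km\le0\quad\text{for all }m\in\mathcal W . \tag{15}$$

**Lemma 4.1** *The solutions $(\lambda,p)$ of (10) and $(\lambda,\psi)$ of (14) correspond linearly and bijectively. The correspondence preserves subexponential growth in each time direction, and it makes (11) equivalent to (15) for all $k$.*

*Proof.* Let $\xi$ be continuous on $[k-1,k+1]$ and absolutely continuous on $[k,k+1]$. Define $g$ by (6), and put $\xi_k:=\xi(k+\cdot)$. The correspondence is characterized by requiring, for all such $\xi$,

$$\langle\psi_{k+1},\xi_{k+1}\rangle-\langle\psi_k,\xi_k\rangle-\lambda\int_k^{k+1}\big(\ell_x[t]\xi(t)+\ell_y[t]\xi(t-1)\big)dt=\int_k^{k+1}\langle p,g\rangle\,dt. \tag{16}$$

Given $p$ satisfying (10), set

$$\langle\psi_k,v\rangle:=\langle p(k),v(0)\rangle+\int_k^{k+1}\langle H_y[t],v(t-k-1)\rangle\,dt .$$

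Differentiating $\langle p,\xi\rangle$ gives (16), and the case $g=0$ is (14).

Conversely, under (14) the left side of (16) depends only on $g$ and is a bounded linear functional on $L^1$. It is represented by a unique $p$, bounded on $[k,k+1]$ by a fixed multiple of $\|\psi_{k+1}\|+|\lambda|$. Summing (16) over $k$ for smooth compactly supported $\xi$ gives (10) in the sense of distributions. So $p$ has a locally absolutely continuous representative.

If $\lambda=0$ and $p=0$, then (16) shows that $\langle\psi_k,\xi_k\rangle=0$ for all such test functions, whence $\psi=0$. This proves bijectivity. The growth assertion follows from the two constructions.

Finally, for $m=\nu'\in\mathcal U$, identity (16) turns the left side of (15) into

$$\int_k^{k+1}\big(H(x(t),x(t-1),\nu'_{t-k},p(t),\lambda)-H[t]\big)dt .$$

This is nonpositive under (11). For the converse, let $\nu'$ equal a fixed Dirac mass on an arbitrary measurable set and the reference control elsewhere, and use a countable dense subset of $U$. ■

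We now show that normality allows every error to be corrected with exponential decay. There are two versions, which we prove together.

- **Case I:** $\mu$ is strongly normal. Put $E^0:=E^u\oplus E^c$ and $E^-:=\{0\}$.
- **Case II:** $\mu$ is normal. Put $E^0:=E^c$ and $E^-:=E^u$.

The corresponding projections are $\Pi^0$ and $\Pi^-$. Errors in $E^0$ will be cancelled by the control, and errors in $E^-$ by changing the past.

**Theorem 4.1** *In either case there is a tempered function $c$ with the following property. For almost every $\omega$, every $j\in\mathbb Z$, and every $z\in X$, there are $\zeta^j_k(z)=(v_k,m_k)\in X\times\mathcal W$, $k\in\mathbb Z$, continuous in $z$, such that*

$$v_k=A_{k-1}v_{k-1}+B_{k-1}m_{k-1}+\delta_{jk}z,\qquad|\zeta^j_k(z)|\le c_je^{-\beta|k-j|}\|z\| . \tag{17}$$

*In Case I, $\zeta^j_k(z)=0$ for $k<j$, and $v_j=z$. In Case II, $z-v_j\in E^u_j$, and $v_j=0$ whenever $z\in E^u_j$.*

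*Proof.* Put $\pi_k:=A_{0,k}\Pi^0_k$. The finite sums

$$\sum_{i\in\mathbb Z}\pi_{i+1}B_im_i,\qquad m_i\in\mathcal W,$$

form a convex cone in the finite-dimensional space $E^0_0$. If this cone were proper, some nonzero functional $q$ would be nonpositive on it. Then $\psi_k:=q\circ\pi_k$ would satisfy (14) and (15) with $\lambda=0$. By (9), it would be subexponential at $+\infty$, and in Case II also at $-\infty$. By Lemma 4.1, this contradicts the assumed normality. So the cone is all of $E^0_0$.

Let $T(\omega)$ be the least integer $T\ge1$ for which the compact convex set

$$\Big\{\sum_{i=0}^{T-1}\pi_{i+1}B_im_i\ \Big|\ m_i\in\mathcal W,\ |m_i|\le M^T\Big\}$$

contains the unit ball of $E^0_0$, with $T=\infty$ if there is none. The inclusion can be tested using countable dense families of vectors and controls, so $T$ is measurable. Since $\|A_0\|\le M$ and $A_0$ is bijective on $E^0$,

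$$T(\omega)\le T(\sigma\omega)+1 . \tag{18}$$

Representing a basis and its negatives in the above cone uses only finitely many indices. Hence almost every $\omega$ has $T(\sigma^{-k}\omega)<\infty$ for some $k$. Thus $\{T<\infty\}$ has positive measure, and it has full measure by (18) and ergodicity. By (18) and Lemma 3.1, $e^T$ is tempered.

Fix $j$ and write $T:=T(\sigma^j\omega)$. Take an Auerbach basis of $E^0_j$, so that the basis vectors and the coordinate functionals have norm one. Fix representations of the basis vectors and their negatives as in the definition of $T$. Combine them with the positive and negative parts of the coordinates of $-\Pi^0_jz$. We obtain controls $m_j,\dots,m_{j+T-1}$, continuous in $z$, such that

$$\Pi^0_jz+\sum_{i=j}^{j+T-1}A_{j,i+1}\Pi^0_{i+1}B_im_i=0,\qquad|m_i|\le(\dim E^0)M^T\|\Pi^0_jz\| . \tag{19}$$

Set all other $m_i$ to zero. Define the response to a jump $z$ at time $i$ by

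$$\Gamma^i_k(z):=\begin{cases}A_{k,i}(z-\Pi^-_iz),&k\ge i,\\-A_{k,i}\Pi^-_iz,&k<i,\end{cases} \tag{20}$$

and put $v_k:=\Gamma^j_k(z)+\sum_i\Gamma^{i+1}_k(B_im_i)$. The recursion in (17) and the last two assertions of the theorem follow directly.

It remains to prove the estimate. Let $\tilde c$ satisfy (9) with $\varepsilon=1$, and also $\tilde c\circ\sigma^{\pm1}\le e\,\tilde c$. There are at most $T+1$ jumps. They occur at times in $[j,j+T]$, and each has norm at most $(2\dim E^0+1)M^{T+1}\tilde c_j\|z\|$. Their responses in $E^s$ and $E^-$ decay as in (9). By (19), the total response in $E^0$ vanishes outside $[j,j+T)$. Within this interval, each response in $E^0$ is at most $2\tilde c_je^TM^T$ times the norm of its jump. Therefore

$$|\zeta^j_k(z)|\le M_*^T\,\tilde c_j^{\,2}\,e^{-\beta|k-j|}\|z\|$$

for a constant $M_*\ge1$. The function $M_*^T\tilde c^{\,2}$ is tempered. ■

By Lemma 3.1, we may assume that $c\circ\sigma^{\pm1}\le e^{\alpha\beta/2}c$ in Theorem 4.1. Put $\rho_k:=c_k^{-1/\alpha}\le1$. Then

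$$c_j\rho_j^{1+\alpha}=\rho_j,\qquad\rho_j\le e^{\beta|k-j|/2}\rho_k . \tag{21}$$

With $M_0:=\sum_{k\in\mathbb Z}e^{-\beta|k|/2}$, it follows that

$$\|e_j\|\le\theta\rho_j^{1+\alpha}\ \text{ for all }j\quad\Longrightarrow\quad\sum_j|\zeta^j_k(e_j)|\le M_0\theta\rho_k . \tag{22}$$

For each $k$, the series converges uniformly over such sequences $e$. Its sum is therefore continuous in the product topology.

To conclude the section, we identify the obstruction to the existence of multipliers. For $N\ge1$, let $S_N$ consist of those $\omega\in K_R$ for which there are $\zeta_k=(v_k,m_k)\in X\times\mathcal W$, $k\in\mathbb Z$, with

$$v_{k+1}=A_kv_k+B_km_k,\qquad|\zeta_k|\le Ne^{-\beta|k|},\qquad\sum_k(a_kv_k+b_km_k)\le-1 . \tag{23}$$

The $v_k$ are uniformly Lipschitz, so these sequences range in a compact set. Hence $S_N$ is closed.

**Proposition 4.1** *For any ergodic $\mu$, almost every $\omega\notin\bigcup_NS_N$ has a two-sided multiplier.*

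*Proof.* Use $\pi_k$ and $\Gamma$ with $E^0=E^c$ and $E^-=E^u$; their definitions do not require normality. Put

$$\widetilde\Gamma^k(z):=\Gamma^k(z)-\Gamma^0(\pi_kz),\qquad\langle\psi^0_k,z\rangle:=-\sum_ia_i\widetilde\Gamma^k_i(z) .$$

The center component of $\widetilde\Gamma^k(z)$ is supported between $0$ and $k$. Thus (9) shows that the series converges and that $\|\psi^0_k\|$ is subexponential in both directions. We have $\pi_{k+1}A_k=\pi_k$ and

$$\Gamma^k_i(z)-\Gamma^{k+1}_i(A_kz)=\delta_{ik}z .$$

Consequently $\psi^0$ solves (14) with $\lambda=1$.

For a finitely supported sequence $m=(m_i)$ in $\mathcal W$, put

$$\pi(m):=\sum_i\pi_{i+1}B_im_i,\qquad h(m):=\sum_i\big(b_im_i-\langle\psi^0_{i+1},B_im_i\rangle\big).$$

If $\pi(m)=0$, then $v:=\sum_i\widetilde\Gamma^{i+1}(B_im_i)$ solves the recursion in (23), is $O(e^{-\beta|k|})$, and satisfies $\sum_k(a_kv_k+b_km_k)=h(m)$. Since $\omega\notin\bigcup_NS_N$, scaling shows that $h(m)\ge0$.

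The convex cone of all pairs $(\pi(m),h(m)+s)$ with $s\ge0$ therefore misses $(0,-1)$. A proper convex cone in finite dimensions lies in a half-space. So there is $(q,\lambda)\ne0$, with $\lambda\ge0$, such that $\langle q,\pi(m)\rangle\le\lambda h(m)$ for all $m$. The sequence

$$\psi_k:=\lambda\psi^0_k+q\circ\pi_k$$

satisfies (14) and (15), is subexponential in both directions, and has $(\lambda,\psi)\ne0$. Lemma 4.1 completes the proof. ■

## 5. Approximation by ordinary and periodic processes

Without delays, relaxed trajectories can be approximated on a half-line by ordinary ones if the initial state may vary (Ingalls, Sontag and Wang, 2003). That proof runs backward in time, which is not possible here. The following auxiliary substitute needs no normality.

**Proposition 5.1** *Let $\mu$ be ergodic. For almost every $(x,\nu)$ and every $\eta>0$, there is a solution $(x',u')$ of (2) such that $|x'(t)-x(t)|\le\eta e^{-\beta t/2}$ for $t\ge-1$ and $J[x',u']=\widehat J(\mu)$.*

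*Proof.* Put $\gamma:=\beta/2$ and $r_k:=\delta e^{-(1+\alpha)\gamma(k+1)}$. For $e\in\mathcal E$, set $m_k:=0$ and

$$v_k:=\sum_{j=1}^kA_{k,j}\Pi^s_je_j-\sum_{j>k}A_{k,j}(\Pi^c_j+\Pi^u_j)e_j .$$

Use (9) with $\varepsilon=\gamma/2$. Since $c_j=O(e^{\alpha\gamma j})$, the series converge uniformly in $e$, and $\|v_k\|\le M_1\delta e^{-\gamma k}$ with $M_1$ independent of $\delta$. Also $v_{k+1}=A_kv_k+e_{k+1}$.

For small $\delta$, Lemma 2.1 gives an ordinary trajectory with segments $\varphi_k+v_k$. Its step costs differ summably from $L_k$, and the averages of $L_k$ tend to $\widehat J(\mu)$ almost surely. ■

The controls in Proposition 5.1 may switch with unbounded frequency. For normal measures they can be made periodic, at an arbitrarily small change in cost.

**Theorem 5.1** *Let $\mu$ be a normal ergodic measure. For almost every $(x,\nu)$ and every $\eta>0$, there are arbitrarily large integers $N$ and $N$-periodic solutions $(x',u')$ of (2), with $u'$ piecewise constant, such that*

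$$|x'(t)-x(t)|\le\eta\ \text{ on }[-1,N],\qquad|J[x',u']-\widehat J(\mu)|\le\eta .$$

*Proof.* Use Case II of Theorem 4.1 and choose a measurable basis of $E^u$. This basis, together with $\varphi_0$ and $c$, defines a measurable map into a separable metric space. By Poincaré recurrence, for almost every $\omega$ there is a sequence $N\to\infty$ along which these data at $\sigma^N\omega$ converge to those at $\omega$. Along it, $\varphi_N\to\varphi_0$ and $c_N\to c_0$. The linear maps $I_N:E^u_0\to E^u_N$ that match the bases satisfy $\|I_N-\mathrm{id}\|\to0$.

We apply Lemma 2.1 with $I=\{0,\dots,N-1\}$ and

$$r_k:=\delta^{1+\alpha/2}\rho_{k+1}^{1+\alpha}. \tag{24}$$

Let $Q$ be the set of $7M$-Lipschitz $w\in X$ with $\|w\|\le\delta$. Write $v^0_0(w)$ for the state component of $\zeta^0_0(w)$, and put

$$y:=w-v^0_0(w)\in E^u_0,\qquad\zeta:=\zeta^0(w)+\zeta^N(I_Ny)+\sum_{j=1}^N\zeta^j(e_j).$$

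By (17), (21), and (22), we have $\|I_Ny\|\le M_1\delta$ and $|\zeta_k|\le M_1\delta\rho_k$. Here $M_1$ is independent of $\delta\le1$ and of large $N$ in our sequence. The size conditions of Lemma 2.1 therefore hold for small $\delta$, uniformly in $N$.

Define

$$G(w,e):=(\varphi_N-\varphi_0)+(v_N-I_Ny)-(v_0-w).$$

By (17), the three terms have Lipschitz constants at most $2M$, $4M$, and $M$. To estimate the norm, rewrite this as

$$G(w,e)=(\varphi_N-\varphi_0)+(y-I_Ny)+v_N-\big(v_0-v^0_0(w)\big).$$

The jump $I_Ny\in E^u_N$ contributes nothing to $v_N$ and contributes $O(e^{-\beta N})$ to $v_0$. The jump $w$ contributes $O(e^{-\beta N})$ to $v_N$. Hence (22) gives

$$\|G(w,e)\|\le2M_0\delta^{1+\alpha/2}+o(1)\quad\text{as }N\to\infty,$$

uniformly in $(w,e)$. Choosing first $\delta$ small and then $N$ large, we see that $G$ maps into $Q$.

By (8), the resulting ordinary trajectory has segments $\varphi_k+v_k$ for $0\le k<N$ and final segment $\varphi_N+v_N-I_Ny$. The equation $G(w,e)=w$ says that this final segment equals $\varphi_0+v_0$. The process therefore extends periodically. Its segments and step costs differ by $O(\delta)$ from those of $\omega$, and $N^{-1}\sum_{k=0}^{N-1}L_k\to\widehat J(\mu)$. ■

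## 6. Optimality conditions for delay-differential inclusions

We return to problem (P). The only requirement on its optimal solution $(\bar x,\bar u)$ is the following.

**(H3)** The trajectory $\bar x$ is bounded, and its limit points as $t\to\infty$ lie in $\operatorname{int}D$.

**Theorem 6.1** *Let $(\bar x,\bar u)$ be optimal for (P) under (H1)–(H3), and let $\mu$ be any of its turnpike measures.*

*(i) Almost every process has a multiplier $(\lambda,p)\ne0$ satisfying (10)–(12). If $\mu$ is strongly normal, it can be chosen with $\lambda=1$ and satisfying (13).*

*(ii) If $\mu$ returns to the initial set, almost every process has a multiplier $(\lambda,p)\ne0$ satisfying (10)–(13). If in addition $\mu$ is normal, one can take $\lambda=1$.*

*Proof.* If $\mu$ is not strongly normal, (i) holds with $\lambda=0$. If it is not normal, the same is true of (ii). We may therefore assume either that $\mu$ is strongly normal (Case I), or that it is normal and returns to the initial set (Case II). In both cases a two-sided multiplier must have $\lambda>0$. By Proposition 4.1, it suffices to show that $\mu(S_N)=0$ for every $N$.

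Suppose otherwise. Then for some $N$ and $\rho_*>0$, the set $S:=S_N\cap\{\rho_0\ge\rho_*\}$ has positive measure. Fix $\omega=(x,\nu)$ in the limit set of $(\bar x,\bar u)$ for which Theorem 4.1 holds and for which the ergodic averages of $1_S$ and $L_0$ converge to their means. In Case II, require also (5) for some $\tau>0$.

For each $j$ with $\sigma^j\omega\in S$, choose a solution of (23) at $\sigma^j\omega$ and translate its indices by $j$. Let $\zeta^*=(v^*,m^*)$ be the sum of these solutions. It satisfies the recursion in (23), and (21) gives

$$|\zeta^*_k|\le\frac N{\rho_*}\sum_j\rho_je^{-\beta|k-j|}\le\frac{NM_0}{\rho_*}\rho_k .$$

The sum of $e^{-\beta|k-j|}$ over the pairs $(j,k)$ with exactly one index in $[0,K)$ is bounded independently of $K$. Hence

$$\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}(a_kv^*_k+b_km^*_k)\le-\mu(S). \tag{25}$$

Let $\delta>0$ be small, take $r_k$ as in (24), and fix any $z\in X$ with $\|z\|\le\delta$. For $e\in\mathcal E$, put

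$$\zeta:=\delta\zeta^*+\zeta^0(z-\delta v^*_0)+\sum_{j\ge1}\zeta^j(e_j). \tag{26}$$

Then $|\zeta_k|\le M_1\delta\rho_k$, with $M_1$ independent of $\delta$ and $z$. Moreover,

$$v_{k+1}=A_kv_k+B_km_k+e_{k+1}\quad\text{for }k\ge0 .$$

Lemma 2.1 gives an ordinary solution $(x',u')$ of (2) with segments $\varphi_k+v_k$. In particular, $|x'-x|\le M_1\delta$ on $[-1,\infty)$.

The second term of (26) is summable in $k$. The third is at most $M_0\delta^{1+\alpha/2}$ by (22). Thus (8) and (25) give

$$J[x',u']\le\widehat J(\mu)-\mu(S)\delta+(MM_0+1)\delta^{1+\alpha/2}<\inf(P) \tag{27}$$

for small $\delta$, uniformly in $z$. By (H3), the values of $x'$ lie in $D$ when $\delta$ is small. It remains to satisfy the initial condition.

In Case I, Theorem 4.1 gives $v_0=z$. So the initial function of $x'$ can be any element of $X$ within $\delta$ of $\varphi_0$. Since $\omega$ belongs to the limit set, some segment $\bar x(k+\cdot)$ with $k\ge1$ is such an element. Follow $(\bar x,\bar u)$ until time $k$, and then continue with $(x',u')$.

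In Case II, condition (5) shows that $(x'(\tau+\cdot),u'(\tau+\cdot))$ satisfies (3) for small $\delta$.

In both cases we obtain a feasible process with cost $J[x',u']$, which contradicts (27). ■

The growth conditions reduce the adjoint equation to a finite-dimensional family of solutions, and they often determine the adjoint arc.

**Corollary 6.1** *Under the assumptions of Theorem 6.1, suppose either that all Lyapunov exponents of $\mu$ are negative, or that none is zero and $\mu$ returns to the initial set. Then, for almost every process, (10) with $\lambda=1$ has exactly one solution satisfying (12) and (13). This solution satisfies the maximum condition (11).*

*Proof.* For a solution of (14) with $\lambda=0$, we have $\langle\psi_k,z\rangle=\langle\psi_i,A_{i,k}z\rangle$ whenever the right side is defined. By (9), subexponential growth at $+\infty$ forces $\psi_k$ to vanish on $E^s_k$. Subexponential growth at $-\infty$ forces it to vanish on $E^u_k$. Thus $\mu$ is strongly normal in the first case and normal in the second. Existence follows from Theorem 6.1. The same argument applied to a difference of solutions gives uniqueness. ■

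**Corollary 6.2** *Under the assumptions of Theorem 6.1, suppose that $\mu$ returns to the initial set. Then at least one of the following holds.*

*(a) The value $\inf(P)$ is the infimum of $J$ over feasible periodic processes with piecewise constant controls.*

*(b) Almost every process has a two-sided multiplier with $\lambda=0$, and zero is a Lyapunov exponent of $\mu$.*

*Proof.* If $\mu$ is not normal, then (b) holds by the preceding proof. Otherwise apply Theorem 5.1. For small $\eta$ and large $N$, conditions (5) and (H3) make a translate of the periodic process feasible. Its cost is at most $\inf(P)+\eta$. ■

When the initial set contains an attracting set in its interior, optimal solutions exist without convexity, and Theorem 6.1 covers all their limit measures.

**Corollary 6.3** *Assume (H1) and (H2). Suppose that (P) is feasible, that $C(t)\equiv C$, and that every feasible trajectory approaches a fixed compact set $Z\subset\operatorname{int}(C\cap D)$. Then (P) has an optimal solution. For every limit measure of every optimal solution, almost every process has a two-sided multiplier.*

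*Proof.* The complete processes with values in $Z$ form a nonempty compact invariant set. Let $V$ be the minimum of $\widehat J$ over its invariant probabilities; it is attained at an ergodic measure. Passing to limit measures shows that every feasible process costs at least $V$. Proposition 5.1 gives a feasible process of cost $V$.

Every limit measure of an optimal solution consequently has cost $V$, and so do almost all its ergodic components. These components are turnpike measures that return to the initial set. Apply Theorem 6.1(ii) to them. ■

The following examples show the limits of these results. All three occur without delays, and in each $D=[-2,2]^n$.

**Example 6.1** *Condition (13) can fail for single-valued initial data.* Let $\dot x=x+u$, $U=[0,1]$, $\ell=-u$, and $C(t)=\{0\}$. The only feasible process is $x=u=0$. Equation (10) gives $p(t)=p(0)e^{-t}$, and (11) reads $p(t)+\lambda\le0$. Thus $(0,-e^{-t})$ is a forward multiplier, but there is no two-sided multiplier.

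**Example 6.2** *The case $\lambda=0$ and alternative (b) cannot be omitted.* Let $C(t)=D$, $\ell=x_2$, and

$$\dot x_1=u_1\in\{-1,1\},\qquad\dot x_2=(1-x_2)(x_1^2+x_2^2+u_2),\quad u_2\in[0,1].$$

The component $x_2$ is monotone and cannot have a negative limit, so $J\ge0$. Proposition 5.1, applied to the relaxed equilibrium at the origin, gives an optimal solution of cost zero. Its limit set is that equilibrium.

A periodic ordinary process has constant $x_2$. If $x_2\ne1$, then $x_1\equiv0$, which is impossible. So every periodic ordinary process costs $1$. At the equilibrium, (10) and (11) give $\dot p_2=\lambda$ and $p_2\le0$ on $\mathbb R$, which forces $\lambda=0$.

**Example 6.3** *Subexponential growth cannot be replaced by boundedness.* Let $\dot x=x^2u$, $U=[-1,1]$, $\ell=xu$, and $C(t)=D$. A feasible trajectory either vanishes for $t\ge0$, or satisfies

$$\ell=\frac d{dt}\log|x|,\qquad\big(t+|x(0)|^{-1}\big)^{-1}\le|x(t)|\le2 .$$

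Hence every feasible process has cost zero and is optimal.

Let $\Sigma$ contain each integer independently with probability $1/2$, and put

$$z(t):=1+\tfrac12\operatorname{dist}(t,\Sigma),\qquad x:=1/z,\qquad u:=-\dot z .$$

The law of $(x,u)$ is ergodic and is the limit measure of almost every sample path. Since $|u|=1/2$ a.e., condition (11) forces $p=\lambda z$. Thus every multiplier is unbounded almost surely.

Finally, we relate (10) and (11) to the finite-horizon conditions. Put $\mathcal H:=\max_{u\in U}H$, choose $q$ with $\dot q(t)=-H_y[t+1]$, and set $\tilde p:=p-q$. By (11), $\nu_t$ is carried by the maximizers of $H$. The subdifferential formula for a maximum of smooth functions then gives

$$\big(-\dot{\tilde p}(t),-\dot q(t-1),\dot x(t)\big)\in\partial\mathcal H\big(x(t),x(t-1),\tilde p(t)+q(t)\big)\quad\text{a.e. }t\in\mathbb R .$$

This is a Hamiltonian inclusion of the type obtained by Mordukhovich and Wang (2003), with (12) and (13) in place of their endpoint and tail conditions.

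## References

Artstein, Z. and Bright, I. (2010) Periodic optimization suffices for infinite horizon planar optimal control. *SIAM J. Control Optim.*, **48**, 4963–4986.

Aseev, S.M. and Kryazhimskii, A.V. (2004) The Pontryagin maximum principle and transversality conditions for a class of optimal control problems with infinite time horizons. *SIAM J. Control Optim.*, **43**, 1094–1119.

Boccia, A. and Vinter, R.B. (2017) The maximum principle for optimal control problems with time delays. *SIAM J. Control Optim.*, **55**, 2905–2935.

Clarke, F.H. and Watkins, G.G. (1986) Necessary conditions, controllability and the value function for differential-difference inclusions. *Nonlinear Anal.*, **10**, 1155–1179.

Colonius, F. (1988) *Optimal Periodic Control.* Lecture Notes in Mathematics, **1313**. Springer, Berlin.

Colonius, F. and Kliemann, W. (1989) Infinite time optimal control and periodicity. *Appl. Math. Optim.*, **20**, 113–130.

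Gaitsgory, V. and Rossomakhine, S. (2006) Linear programming approach to deterministic long run average problems of optimal control. *SIAM J. Control Optim.*, **44**, 2006–2037.

González-Tokman, C. and Quas, A. (2014) A semi-invertible operator Oseledets theorem. *Ergodic Theory Dynam. Systems*, **34**, 1230–1272. Theorem numbers refer to arXiv:1105.5609.

Halkin, H. (1974) Necessary conditions for optimal control problems with infinite horizons. *Econometrica*, **42**, 267–272.

Ingalls, B., Sontag, E.D. and Wang, Y. (2003) An infinite-time relaxation theorem for differential inclusions. *Proc. Amer. Math. Soc.*, **131**, 487–499.

Katok, A. (1980) Lyapunov exponents, entropy and periodic orbits for diffeomorphisms. *Publ. Math. IHÉS*, **51**, 137–173.

Lian, Z. and Young, L.-S. (2011) Lyapunov exponents, periodic orbits and horseshoes for mappings of Hilbert spaces. *Ann. Henri Poincaré*, **12**, 1081–1108.

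Mather, J.N. (1991) Action minimizing invariant measures for positive definite Lagrangian systems. *Math. Z.*, **207**, 169–207.

Mordukhovich, B.S. and Wang, L. (2003) Optimal control of constrained delay-differential inclusions with multivalued initial conditions. *Control Cybernet.*, **32**, No. 3.

Orrieri, C., Tessitore, G. and Veverka, P. (2019) Ergodic maximum principle for stochastic systems. *Appl. Math. Optim.*, **79**, 567–591.

Oseledets, V.I. (1968) A multiplicative ergodic theorem. Lyapunov characteristic numbers for dynamical systems. *Trans. Moscow Math. Soc.*, **19**, 197–231.

Palladino, M. and Vinter, R.B. (2014) Minimizers that are not also relaxed minimizers. *SIAM J. Control Optim.*, **52**, 2164–2179.

Pesin, Ya.B. (1976) Families of invariant manifolds corresponding to nonzero characteristic exponents. *Math. USSR Izv.*, **10**, 1261–1305.

Wang, Q. (2013) Forward and adjoint sensitivity computation of chaotic dynamical systems. *J. Comput. Phys.*, **235**, 1–13.

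Warga, J. (1972) *Optimal Control of Differential and Functional Equations.* Academic Press, New York.
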